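# How Small Can Cuts from Proofs Be? Coefficient Bounds for Refuting Linear Inequalities over Integers

Claude

*Autonomous unpublished manuscript*

**Abstract** The Cuts-from-Proofs algorithm of Dillig, Dillig and Aiken discards every derived inequality with a coefficient above a threshold $\alpha\ge n\Delta$, where $n$ is the number of variables and $\Delta$ bounds the entries of the constraint matrix. We ask how far this threshold can be lowered. For all sufficiently large $n$ and all $\Delta\ge n$, we construct integer-infeasible systems that cannot be refuted by Chvátal–Gomory cuts with coefficients at most $n\Delta/\log^5 n$, even together with branching on variables. If the variables are confined to $[-M,M]$, such refutations need a number of steps at least proportional to $M$. For two-sided branching on general hyperplanes, the threshold is $\Theta(\sqrt n\,\Delta)$ when $\Delta\ge2$: every infeasible system has a refutation of size $n^{O(n)}$ with coefficients $O(\sqrt n\,\Delta)$, and coefficients $\sqrt n\,\Delta/8$ do not suffice. Finally, the original algorithm, taking constraints in input order, needs a threshold exponential in $n$ for its number of steps to be independent of $M$.

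## 1 Introduction

Let $A\mathbf x\le\mathbf b$ be a system of inequalities with integer data and $n$ variables, and let $\Delta$ bound the absolute values of the entries of $A$. A Simplex-based solver shows that the system has no integer solution by deriving new inequalities and splitting into cases until every case is infeasible over the reals. Derived coefficients tend to grow, so solvers limit their size.

The Cuts-from-Proofs algorithm of Dillig, Dillig and Aiken [1] makes such a limit part of its design. At a fractional vertex, it uses the Hermite normal form of the tight constraints to find a hyperplane through the vertex that contains no integer point. It branches around this hyperplane if its reduced coefficients are at most $\alpha$, and on a single variable otherwise. The requirement $\alpha\ge n\Delta$ is meant to admit the hyperplanes that explain why the input is infeasible.

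To see what goes wrong when the limit is too low, consider
$$2qx_1+2x_2=1,\qquad -M\le x_1,x_2\le M .$$
One branch on $qx_1+x_2$ refutes this system. If $\alpha<q$, every permitted hyperplane crosses the feasible segment, and the solver must remove the segment piece by piece. For fixed $q$ this takes $\Omega(M)$ steps, which is exponential in the length of the input. So $\alpha$ must be at least of order $\Delta$. The question is whether the additional factor $n$ is needed, or whether a better method of generating hyperplanes could avoid it.

The answer depends on whether the hyperplanes are used as cuts, with one side empty, or as true branches. The algorithm of [1] produces only cuts (Lemma 1). Our contributions are the following:

- For large $n$ and $\Delta\ge n$, we show that no combination of Chvátal–Gomory cuts and variable branching works with $\alpha\le n\Delta/\log^5n$. On a system of at most $3n$ inequalities, every such refutation has size at least $M/(8n^5\Delta^3)$ (Theorem 1). Thus no cut generator can lower the threshold of [1] by more than a polylogarithmic factor.
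- We show that true branching needs only $\alpha=O(\sqrt n\,\Delta)$. With this threshold every infeasible system, bounded or not, has a refutation of size $n^{O(n)}$ (Theorem 3). For $\Delta\ge 2$ the threshold is optimal up to a constant factor (Theorem 2).
- We give a system with $\Delta=2$ on which the algorithm of [1], taking constraints in input order, needs $2M$ steps unless $\alpha$ is exponential in $n$ (Theorem 4). This system is a counterexample to Lemma 6 of [1].

The first result is the main one. Its core is a polytope without lattice points on which every short dual lattice vector nevertheless has an integer maximum, so that no cut with a short normal can remove any of it.

## 2 Technical Background

We write $|\cdot|$ for the Euclidean norm, and distances are Euclidean unless stated otherwise. Logarithms are to base 2. The parameters $\Delta$ and $M$ are positive integers, and $\alpha\ge1$.

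### 2.1 Refutations

**Definition 1 (Refutation)** Let $c\in\mathbb Z^n\setminus\{0\}$ and $\beta\in\mathbb Z$. The *split* $(c,\beta)$ replaces a polyhedron $Q$ by the two children $Q\cap\{cx\le\beta\}$ and $Q\cap\{cx\ge\beta+1\}$. A *refutation* of $P$ is a finite tree of splits with root $P$ whose leaves are all empty. Its *size* is its number of splits.

A split is a *cut* if one of its children is empty. Every Chvátal–Gomory cut has this form.

**Definition 2 (Bounded Coefficients)** A refutation is *$\alpha$-branching* if every split has $\|c\|_\infty\le\alpha$. It is *$\alpha$-cutting* if, in addition, every split is a cut or is on a single variable.

### 2.2 Cuts from Proofs

At a fractional vertex $v$, the algorithm of [1] takes a maximal independent set $A'x\le b'$ of the constraints tight at $v$. It computes the Hermite normal form $H$ of $A'$. This is the unique lower triangular matrix with $A'U=[H\mid0]$ for some unimodular $U$, with $h_{ii}>0$, and with $-h_{ii}<h_{ij}\le0$ for $j<i$.

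A row $c$ of $H^{-1}A'$ with $cv\notin\mathbb Z$ gives a *proof of unsatisfiability*. Since $c$ is a row of $U^{-1}$, its entries are integers with greatest common divisor 1. The algorithm applies the split $(c,\lfloor cv\rfloor)$ if $\|c\|_\infty\le\alpha$. Otherwise it splits on a variable that is fractional at $v$.

The connection between Hermite normal forms and cuts is known [7, 8]. We need it in the following form.

**Lemma 1** *Every refutation produced by Cuts-from-Proofs with threshold $\alpha$ is $\alpha$-cutting.*

*Proof* Forward substitution shows that $H^{-1}$ has nonnegative entries. Hence $c$ is a nonnegative combination of rows that are tight at $v$, and $cx\le cv$ holds on the current polyhedron. The child with $cx\ge\lfloor cv\rfloor+1$ is therefore empty. ∎

### 2.3 Lattices and Discrepancy

Let $\lambda_1(\Gamma)$ be the length of a shortest nonzero vector of a lattice $\Gamma$. We use five known results.

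- **Minkowski's theorem.** A lattice of rank $d$ satisfies $\det\Gamma\ge(\lambda_1(\Gamma)/\sqrt d)^d$.
- **Transference** [3]. If $\Gamma$ has rank $d$, every point in its span is within $d/(2\lambda_1(\Gamma))$ of the dual lattice $\Gamma^*$.
- **Flatness** [4]. There is $w(n)=O(n^2)$ such that every full-dimensional polyhedron without integer points, in dimension at most $n$, has width at most $w(n)$ along some nonzero integer vector. The width along $c$ is $\sup cx-\inf cx$.
- **Linear discrepancy** [5, 6]. There is a constant $C_0$ such that every real combination of at most $n$ vectors in $[-\Delta,\Delta]^n$ is within $\ell_\infty$-distance $C_0\sqrt n\,\Delta$ of an integer combination of them.
- **Integer Farkas lemma** [2]. If a rational system $Cx=z$ has no integer solution, there is a row vector $\gamma$ with $\gamma C$ integral and $\gamma z\notin\mathbb Z$.

## 3 The Lower Bound for Cuts

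### 3.1 The Systems

Let $n\ge2$, and let $k$ be the largest power of two with $2k\le n$, so that $k>n/4$. Let $S$ be a $k\times k$ Hadamard matrix. Choose an integer $p$ with $2\le p\le\Delta$, and let $q>\Delta/2$ be the largest multiple of $p$ not exceeding $\Delta$. For a matrix $G$ with entries in $\{0,\dots,p-1\}$, put
$$B=\begin{bmatrix}\mathrm{Id}&0\\G&p\,\mathrm{Id}\end{bmatrix}\in\mathbb Z^{k\times k},\qquad F=[\,B\mid qS\mid0\,]\in\mathbb Z^{k\times n}.$$
The entries of $B^{-1}$ lie in $[-1,1]$, and $pB^{-1}$ is integral. Consequently $F\mathbb Z^n=B\mathbb Z^k\supseteq p\mathbb Z^k$. The dual of this lattice is
$$L=\{\lambda\in\mathbb R^k:\lambda B\in\mathbb Z^k\}\supseteq\mathbb Z^k .$$

For $y\in\{0,\dots,p-1\}^k$ and an integer $R$ with $0\le R\le p$, consider the system
$$\|Fx-y\|_\infty\le R,\qquad\|x\|_\infty\le M.\tag{1}$$
It has at most $3n$ inequalities, with coefficients bounded by $\Delta$. It has no integer solution if $y+[-R,R]^k$ misses $B\mathbb Z^k$.

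**Definition 3 (Resistant Set)** A finite nonempty set $Y\subseteq[-R,R]^k$ is *$\rho$-resistant* if $\max_{s\in Y}\lambda\cdot(y+s)$ is an integer for every $\lambda\in L$ with $|\lambda|\le\rho$.

**Lemma 2** *Let $Y$ be $\rho$-resistant, let $\alpha\le\min(\rho\Delta/2,\,n\Delta)$, and let $M\ge n^2\Delta$. Then every $\alpha$-cutting refutation of (1) has size at least $M/(8n^5\Delta^3)$. If $Y$ is a single point, the same holds for every $\alpha$-branching refutation.*

*Proof* The kernel of $F$ has an integer basis $u_1,\dots,u_\ell$. It consists of the vectors $(-qB^{-1}Se_i,\,e_i,\,0)$ and the unit vectors belonging to the zero columns. Let
$$X=\{(B^{-1}(y+s),0,0):s\in Y\}.$$
The vectors $u_i$ and the points of $X$ have entries of absolute value at most $n\Delta$. Put $N=\lfloor M/(n^2\Delta)\rfloor$. For each $t\in\{0,\dots,N-1\}^\ell$, every point of the translate $X_t=X+\sum t_iu_i$ satisfies (1).

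Say that a split *loses* $X_t$ if its polyhedron contains $X_t$ but neither child does. Since the leaves are empty, every translate is lost by some split.

Suppose first that a split $(c,\beta)$ has $cu_i=0$ for all $i$. Then $c=\lambda F$, and $\lambda\in L$ because $c$ is integral. Moreover,
$$\alpha\ge q\|\lambda S\|_\infty\ge q|\lambda S|/\sqrt k=q|\lambda|,$$
so $|\lambda|\le\rho$. Applying resistance to $\pm\lambda$ shows that the maximum and minimum of $cx$ on $X_t$ are integers. If $Y$ is a single point, the split therefore loses nothing.

For general $Y$, observe that $c$ is not a signed unit vector, since no row of $B^{-1}S$ vanishes. In an $\alpha$-cutting refutation the split is thus a cut, say with $cx<\beta+1$ on its polyhedron. If that polyhedron contains $X_t$, the integer $\max_{X_t}cx$ is at most $\beta$. Again nothing is lost. The other orientation is symmetric.

Now suppose that $cu_i\ne0$ for some $i$. The values of $cx$ on $X$ differ by at most $2\alpha n^2\Delta$. Hence $X_t$ can be lost for at most $2\alpha n^2\Delta+2\le4n^3\Delta^2$ values of the integer $c\sum t_iu_i$. Each value is taken by at most $N^{\ell-1}$ tuples $t$. The refutation therefore has at least $N/(4n^3\Delta^2)\ge M/(8n^5\Delta^3)$ splits. ∎

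### 3.2 Choosing the Lattice

For the rest of Section 3, $k$ is sufficiently large, $\Delta\ge n$, and $p$ is a prime in $[k,2k]$. The matrix $G$ has size $k/2\times k/2$. We set
$$h=\lfloor\sqrt k/7\rfloor,\qquad R=3h,\qquad\rho=\frac{8k}{\log^5k},\qquad\eta=\frac1{50},$$
$$d=\lceil3\log k\,\log\log k\rceil,\qquad\delta=\frac{\eta}{2\sqrt d},\qquad\mu=\frac d\delta .$$
For $I\subseteq\{1,\dots,k\}$, let $\mathbb R^I$ and $\mathbb Z^I$ denote the real and integer vectors supported on $I$. Call $I$ *small* if it has at most $k/\log p$ elements.

**Lemma 3** *One can choose $G$ and $y$ so that*

*(i) $y+[-R,R]^k$ misses $B\mathbb Z^k$, and*

*(ii) $\operatorname{dist}(\lambda,\mathbb R^I)\ge\eta$ for every small $I$ and every $\lambda\in L\setminus\mathbb Z^I$.*

*Proof* Choose $G$ uniformly at random. The lattice $pL$ consists of the integer vectors $v=(v',v'')$ with $v'+v''G\equiv0\pmod p$. A fixed nonzero residue class satisfies this congruence with probability at most $p^{-k/2}$.

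Vectors in $\mathbb Z^k$ cannot violate (ii). Any other violation gives a nonzero residue class with a representative whose part outside a small set $I$ has length below $\eta p$. There are at most $2^k$ choices for $I$, and at most $2^k$ choices of residues on $I$. By comparing volumes, the number of choices outside $I$ is at most
$$\Big(\sqrt{2\pi e/k}\,\big(\eta p+\sqrt k/2\big)\Big)^k\le(6\eta\sqrt p)^k .$$
So (ii) fails with probability at most $(24\eta)^k<1$. Fix a matrix $G$ for which it holds.

The lattice $B\mathbb Z^k$ has $p^{k/2}$ cosets in $\mathbb Z^k$, while the cube contains only $(2R+1)^k<p^{k/2}$ integer points. Choose $-y$ in a coset that the cube misses, and reduce $y$ modulo $p$. ∎

### 3.3 Discussion of the Construction

It remains to find a $\rho$-resistant set. Let $L_\rho$ be the finite set of nonzero vectors in $L$ of length at most $\rho$. It is nonempty because it contains the unit vectors.

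A first attempt is to take a curved body inside the cube, maximize each $\lambda\in L_\rho$ over it, and move the maximizer slightly so that the value of $\lambda$ becomes an integer. This fails because the point prepared for one vector may overtake the point prepared for a nearly parallel one.

We repair such conflicts recursively. Each point is made integral for a whole subspace $W$ of vectors. Around it we place a smaller sphere of new points orthogonal to $W$, each integral for a larger subspace. The radii shrink so fast that $\log\log k$ levels suffice. A vector whose maximum is attained at the last level must be extremely close to the corresponding subspace. We choose the subspaces so that such a vector must then belong to the subspace.

**Definition 4 (Isolated Subspace, Integral Point)** Let $W$ be a subspace spanned by vectors of $L$. It is *isolated* if every vector of $L\setminus W$ has distance at least $\delta$ from $W$. A point $s$ is *$W$-integral* if $\lambda\cdot(y+s)\in\mathbb Z$ for all $\lambda\in L\cap W$.

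To *close* $W$, repeatedly replace it by $W+\mathbb Rv$, where $v\in L$ and $0<\operatorname{dist}(v,W)<\delta$, until no such $v$ remains. The result is isolated. We prove two helper lemmas before giving the construction.

**Lemma 4 (Rounding)** *Let $W\subseteq W'$ be spanned by vectors of $L$, with $W$ isolated and $\dim W'-\dim W\le d$. If $s$ is $W$-integral, there is $\xi\in W'\cap W^\perp$ with $|\xi|\le\mu$ such that $s+\xi$ is $W'$-integral.*

*Proof* We may assume $W\ne W'$. Extend a basis of $L\cap W$ by vectors $v_i$ to a basis of $L\cap W'$. The projections of the $v_i$ onto $W^\perp$ form a basis of a lattice $\Gamma$ that spans $W'\cap W^\perp$, and $\lambda_1(\Gamma)\ge\delta$. The vectors $\xi$ in this span with $v_i\cdot(y+s+\xi)\in\mathbb Z$ for all $i$ form a coset of $\Gamma^*$. By transference, one of them has length at most $d/(2\delta)$. ∎

The next lemma supplies the first level. A sphere inscribed in the cube is too small for our purpose, so we use a larger body whose big coordinates are pinned to the integers $\pm2h$.

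Define $\varphi(t)=t^2/2$ for $|t|\le h$, and $\varphi(\pm2h)=3h^2/2$. Let $Z$ be the set of vectors $z\in([-h,h]\cup\{\pm2h\})^k$ satisfying
$$\Phi(z):=\sum_i\varphi(z_i)\le E:=2h^4/\mu^2 .$$
For $z\in Z$, the set $I(z)=\{i:|z_i|=2h\}$ has at most $4h^2/(3\mu^2)$ elements, so it is small.

**Lemma 5 (First Level)** *For every $\lambda\in L_\rho$ there is $z=z(\lambda)\in Z$ such that $z\in\mathbb R^{I(z)}+\mathbb R\lambda$ and, for all $z'\in Z$,*
$$\operatorname{dist}\big(\lambda,\ \mathbb R^{I(z')}+\mathbb Rz'\big)\le\frac{2\lambda\cdot(z-z')+3\mu\rho}{h}.\tag{2}$$

*Proof* Put $t(\sigma)=\sigma$ for $|\sigma|<h$ and $t(\sigma)=2h\operatorname{sgn}\sigma$ for $|\sigma|>h$. Either value is allowed when $|\sigma|=h$. For $t'$ in the domain of $\varphi$, the quantity
$$g(\sigma,t')=\sigma t(\sigma)-\varphi(t(\sigma))-\sigma t'+\varphi(t')$$
does not depend on that choice.

Let $\bar\sigma$ be the point of $[-h,h]$ nearest to $\sigma$. We claim that $g\ge0$ always, and that
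$$g(\sigma,t')\ge\tfrac12(\bar\sigma-t')^2+h|\sigma-\bar\sigma|\qquad\text{if }|t'|\le h.\tag{3}$$
By symmetry, assume $\sigma\ge0$.

- If $|t'|\le h$, then $g=(\sigma-t')^2/2$ for $\sigma\le h$, and $g=(\sigma-h)(2h-t')+(h-t')^2/2$ for $\sigma\ge h$.
- If $|t'|=2h$, then $g\ge(h-\sigma)(3h-\sigma)/2$ for $\sigma\le h$, and $g=\sigma(2h-t')$ for $\sigma\ge h$.

This proves the claim.

Now increase $\kappa$ from 0 and set $z_i=t(\kappa\lambda_i)$, switching tied coordinates one at a time. The value $\Phi(z)$ starts at 0 and grows continuously, apart from jumps of size $h^2$. There are two cases.

*Case 1: at some moment $E-h^2\le\Phi(z)\le E$.* Take this $z$. It agrees with $\kappa\lambda$ outside $I(z)$. Since $\varphi(t(\sigma))\le3\sigma^2/2$ and $h^2\ge2\mu^2$, we have
$$\tfrac32\kappa^2\rho^2\ge E-h^2\ge\tfrac32h^4/\mu^2 ,$$
so $\kappa\ge h^2/(\mu\rho)$. For $z'\in Z$, put
$$D=\sum_ig(\kappa\lambda_i,z_i')=\kappa\lambda\cdot(z-z')-\Phi(z)+\Phi(z')\le\kappa\lambda\cdot(z-z')+h^2 .$$
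By (3), the part of $\kappa\lambda-z'$ outside $I(z')$ has length at most
$$\sqrt{2D}+D/h\le2D/h+h/2 .$$
Dividing by $\kappa$ bounds the distance in (2) by $2\lambda\cdot(z-z')/h+5h/(2\kappa)$. The bound on $\kappa$ now gives (2).

*Case 2: $\Phi(z)$ stays below $E-h^2$.* Take the final vector, with $z_i=2h\operatorname{sgn}\lambda_i$. It lies in $Z\cap\mathbb R^{I(z)}$. Moreover $\lambda\cdot(z-z')\ge h\sum_{i\notin I(z')}|\lambda_i|$, which implies (2). ∎

### 3.4 The Resistant Set

Define radii
$$T_1=h/5,\qquad T_{j+1}=10\sqrt{\mu T_j},$$
and let $J$ be the first index with $T_J\le1600\mu$. Each step replaces $T_j/(100\mu)$ by its square root, so $2\le J\le\log\log k$. For $j+1<J$ we have $T_{j+1}/T_j=100\mu/T_{j+1}<1/16$. Therefore
$$U_j:=\sum_{i=j}^{J-1}(T_i+\mu)\le1.1\,T_j\qquad(1\le j\le J).\tag{4}$$

We build a finite forest with $J$ levels. Each node is a pair $(W,s)$ in which $W$ is isolated and $s$ is $W$-integral.

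1. There is one node of level 1 for each $\lambda\in L_\rho$. Let $I=I(z(\lambda))$. By Lemma 3(ii), $\mathbb R^I$ is isolated and $L\cap\mathbb R^I=\mathbb Z^I$, so $z(\lambda)$ is $\mathbb R^I$-integral. Obtain $W$ by closing $\mathbb R^I+\mathbb R\lambda$. Obtain $s$ by rounding $z(\lambda)$ with Lemma 4.
2. A node $(W,s)$ of level $j<J$ has one child $(W',s')$ for each $\lambda\in L_\rho\setminus W$. Obtain $W'$ by closing $W+\mathbb R\lambda$. Let $u$ be the unit vector along the projection of $\lambda$ onto $W^\perp$. The point $s+T_ju$ is $W$-integral. Obtain $s'$ by rounding it with Lemma 4.

The subspaces do not depend on the rounded points. The next lemma shows that every use of Lemma 4 is legitimate.

**Lemma 6 (Dimension)** *Every subspace $W$ in a tree started from $\mathbb R^I$ satisfies $\dim W-\dim\mathbb R^I<d$.*

*Proof* The subspace is built from $\mathbb R^I$ by adjoining independent lattice vectors one at a time. At most $J$ of them are the chosen vectors $\lambda\in L_\rho$, which have length at most $k$. Each of the others is within $\delta$ of the subspace built before it.

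Suppose that $d$ vectors are adjoined, and project the first $d$ onto $(\mathbb R^I)^\perp$. They generate a lattice $\Gamma$ of rank $d$ whose determinant is the product of these successive distances. Hence $\det\Gamma\le(k/\delta)^J\delta^d$.

By Lemma 3(ii), $\lambda_1(\Gamma)\ge\eta$, so Minkowski's theorem gives $\det\Gamma\ge(2\delta)^d$. Thus $2^d\le(k/\delta)^J\le k^{2J}$, contrary to the choice of $d$. ∎

**Lemma 7** *The set $Y$ of the points of all nodes is $\rho$-resistant.*

*Proof* Every point satisfies $\|s\|_\infty\le2h+\mu+U_1\le3h=R$.

Fix $\lambda\in L_\rho$, and let $(W,s)$ be a node that maximizes $\lambda\cdot s$. It suffices to show that $\lambda\in W$, because $s$ is $W$-integral. Suppose instead that $\lambda\notin W$. Let $(W_1,s_1),(W_2,s_2),\dots$ be the path to this node, and put $r_j=\operatorname{dist}(\lambda,W_j)$. By isolation, $r_j\ge\delta$ at every node of the path.

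If $j<J$, the node $(W_j,s_j)$ has a child indexed by $\lambda$. The rounding error in that child is orthogonal to $W_j$, so its point $s'$ satisfies
$$\lambda\cdot(s'-s_j)\ge(T_j-\mu)r_j>0.\tag{5}$$
Hence the maximizing node has level $J$, and $s=s_J$.

*The first level.* Let $z'\in Z$ be the point from which $s_1$ was rounded. Then $W_1\supseteq\mathbb R^{I(z')}+\mathbb Rz'$. The vector $s_J-s_1$ is orthogonal to $W_1$ and has length at most $U_1$. Comparing $s_J$ with the level-1 node indexed by $\lambda$ gives
$$\lambda\cdot z(\lambda)-\mu\rho\le\lambda\cdot s_J\le\lambda\cdot z'+\mu\rho+U_1r_1 .$$
By (2) and (4), $r_1\le(7\mu\rho+2.2\,T_1r_1)/h$. Since $T_1=h/5$, we obtain
$$r_1/T_1\le65\mu\rho/h^2.\tag{6}$$

*The later levels.* Fix $j<J$ and put $\theta=r_{j+1}/r_j\le1$. The step $s_{j+1}-s_j$ lies in $W_{j+1}\cap W_j^\perp$ and has length at most $T_j+\mu$. The component of $\lambda$ in that subspace has length $r_j\sqrt{1-\theta^2}$. The remainder $s_J-s_{j+1}$ is orthogonal to $W_{j+1}$ and has length at most $U_{j+1}$. By (5) and maximality,
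$$T_j-\mu\le\frac{\lambda\cdot(s_J-s_j)}{r_j}\le(T_j+\mu)\sqrt{1-\theta^2}+U_{j+1}\theta .$$
Using $\sqrt{1-\theta^2}\le1-\theta^2/2$, we get $T_j\theta^2/2\le2\mu+U_{j+1}\theta$. It follows that
$$\theta\le\frac{2U_{j+1}}{T_j}+2\sqrt{\frac\mu{T_j}}\le(2.2+0.2)\,\frac{T_{j+1}}{T_j}.$$
In other words, $r_{j+1}/T_{j+1}\le2.4\,r_j/T_j$.

*The last level.* Combining this with (6) gives
$$r_J\le2.4^J\cdot1600\mu\cdot65\mu\rho/h^2 .$$
Here $2.4^J\le(\log k)^{1.27}$, $\mu^2/\delta=O(d^{3.5})$, and $\rho/h^2=O(\log^{-5}k)$. Therefore
$$r_J/\delta=O\big((\log k)^{-0.23}(\log\log k)^{3.5}\big).$$
For large $k$ this is less than 1, contradicting $r_J\ge\delta$. ∎

We can now state the main result.

**Theorem 1** *For all sufficiently large $n$ and all $\Delta\ge n$, there is an integer-infeasible system with $n$ variables, at most $n$ inequalities, and coefficients bounded by $\Delta$, such that the following hold for every $\alpha\le n\Delta/\log^5n$.*

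*(i) If the bounds $\|x\|_\infty\le M$ are added, with $M\ge n^2\Delta$, every $\alpha$-cutting refutation has size at least $M/(8n^5\Delta^3)$.*

*(ii) Without these bounds, there is no $\alpha$-cutting refutation.*

*Proof* Take the system $\|Fx-y\|_\infty\le R$, with $G$ and $y$ from Lemma 3. Since $k\le n<4k$, we have $\alpha\le\rho\Delta/2$. Lemmas 2 and 7 give (i). A refutation without the bounds would give a refutation of the same size for every $M$, so (ii) follows. ∎

## 4 The Threshold for Branching

### 4.1 Lower Bound

**Theorem 2** *For all $n\ge2$ and $\Delta\ge2$, there is an integer-infeasible system with $n$ variables and coefficients bounded by $\Delta$ for which conclusions (i) and (ii) of Theorem 1 hold for $\alpha$-branching refutations whenever $\alpha\le\sqrt n\,\Delta/8$.*

*Proof* In Section 3.1 take $p=2$, $R=0$ and $y=e_1$, and let $G$ be a single row of ones. Then $B\mathbb Z^k$ consists of the integer vectors with even coordinate sum, so it does not contain $y$.

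The dual lattice is $L=\mathbb Z^k\cup(\mathbb Z+\frac12)^k$. Its non-integer vectors have length at least $\sqrt k/2>\sqrt n/4$. Thus $Y=\{0\}$ is $(\sqrt n/4)$-resistant, and Lemma 2 applies. ∎

### 4.2 A Matching Upper Bound

We follow Lenstra's recursion on flat directions [9], with one change: we branch on an input row whenever some row has small width. When all remaining rows are wide, a flat direction must lie very close to the span of the earlier directions. This keeps the coefficients from accumulating.

**Definition 5 (Admissible Sequence)** Linearly independent integer vectors $c_1,\dots,c_j$ are *admissible* if each $c_i$ is a row of $A$ or is within $\ell_\infty$-distance $\Delta/n$ of the span of $c_1,\dots,c_{i-1}$.

**Lemma 8** *Every vector in the span of an admissible sequence is within $\ell_\infty$-distance $(C_0\sqrt n+1)\Delta$ of an integer combination of the sequence.*

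*Proof* Write the vector as $\sum\gamma_ic_i$ and process the indices from last to first. If $c_i$ is not a row of $A$, then $c_i=g_i+v_i$, where $\|g_i\|_\infty\le\Delta/n$ and $v_i$ is a combination of earlier vectors. Write
$$\gamma_ic_i=\lfloor\gamma_i\rfloor c_i+\{\gamma_i\}g_i+\{\gamma_i\}v_i,$$
and absorb the last term into the earlier coefficients.

At the end, the vector is the sum of an integer combination of the sequence, an error of $\ell_\infty$-norm at most $\Delta$, and a real combination of the rows of $A$ in the sequence. Apply the linear discrepancy bound to the last part. ∎

**Theorem 3** *Every integer-infeasible system with $n$ variables and coefficients bounded by $\Delta$ has an $\alpha$-branching refutation with $\alpha=(C_0\sqrt n+2)\Delta$ and size at most $(n^2w(n)+2)^{n+1}=n^{O(n)}$.*

*Proof* Let $P$ be the polyhedron of the system, and put $\omega=n^2w(n)$. We recursively refute sets $K=P\cap V$, where
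$$V=\{x:c_ix=z_i\text{ for }i\le j\},$$
the sequence $c_1,\dots,c_j$ is admissible, and the $z_i$ are integers. Initially $j=0$. Let $W$ be the span of the $c_i$, and assume that $K\ne\emptyset$. We use the first of the following cases that applies.

*Case 1: $V$ has no integer point.* By the integer Farkas lemma, some integer vector $c\in W$ has a constant non-integer value on $V$. Subtracting an integer combination of the $c_i$ preserves this property. By Lemma 8 we may therefore assume $\|c\|_\infty\le\alpha$. One split on $c$ refutes $K$.

*Case 2: some row of $A$ outside $W$ has width at most $\omega$ on $K$.* Take that row as $c_{j+1}$.

*Case 3: every row outside $W$ has width greater than $\omega$ on $K$.* Each such row has slack greater than $\omega$ at some point of $K$. By averaging, any $n+1$ or fewer of these rows have slack at least $\omega/(n+1)$ at a common point of $K$. By Helly's theorem, one point $x_0\in K$ works for all of them. The rows in $W$ are constant on $V$, so
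$$K\supseteq x_0+\Big\{u\in W^\perp:\|u\|_1\le\frac{\omega}{(n+1)\Delta}\Big\}.$$

The space $V$ contains an integer point and $K$ does not, so $V$ has positive dimension. Apply flatness in the affine lattice $V\cap\mathbb Z^n$. Every integer-valued linear form on $W^\perp\cap\mathbb Z^n$ extends to one on $\mathbb Z^n$, so we obtain $c\in\mathbb Z^n\setminus W$ of width at most $w(n)$ on $K$. By norm duality and the inclusion above,
$$\operatorname{dist}_\infty(c,W)=\max\{cu:u\in W^\perp,\ \|u\|_1\le1\}\le\frac{(n+1)\Delta\,w(n)}{2\omega}\le\frac\Delta n .$$
By Lemma 8, we can subtract an integer combination of the $c_i$ from $c$ to obtain $c_{j+1}$ with $\|c_{j+1}\|_\infty\le\alpha$. This changes neither the width on $K$ nor the distance from $W$.

In Cases 2 and 3 the extended sequence is admissible. At most $\omega+2$ splits on $c_{j+1}$ reduce $K$ to at most $\omega+1$ slices on which $c_{j+1}x$ is a fixed integer, and we recurse on these slices. When $j=n$, the space $V$ is a single point, so Case 1 applies. The total size is at most $(\omega+2)^{n+1}$. ∎

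Theorems 1 and 3 separate the two kinds of refutation. For large $n$ and
$$(C_0\sqrt n+2)\Delta\le\alpha\le n\Delta/\log^5n,$$
the bounded systems of Theorem 1 have $\alpha$-branching refutations whose size does not depend on $M$. For fixed $n$ and $\Delta$, their $\alpha$-cutting refutations have size exponential in the input length.

## 5 The Threshold for Hermite Normal Forms

Lemma 6 of [1] asserts that every proof of unsatisfiability obtained from input constraints has reduced coefficients at most $n\Delta$. Its proof takes the entries of $H^{-1}$ to be at most 1 in absolute value, but they can be exponentially large.

In this section the tight constraints are taken in input order, with derived constraints last as in [1, Lemma 7]. A row is dropped if it depends on earlier ones.

**Theorem 4** *For all $n\ge3$ and $M\ge1$, there is an integer-infeasible system in $[-M,M]^n$ with $\Delta=2$ on which Cuts-from-Proofs, using this row order, makes at least $2M$ splits whenever $\alpha<\frac12(3/2)^{n-3}$. This holds for every choice of vertices, proofs and branching variables.*

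*Proof* Let $m=n-1$. Put $f_i=e_i$ for $i<m$, and $f_m=e_m-e_n$. Starting with $\sigma_0=0$ and rounding coordinatewise, define
$$c_i=f_i+\lceil\sigma_{i-1}/2\rceil,\qquad a_i=2c_i-\sigma_{i-1},\qquad\sigma_i=\sigma_{i-1}+c_i .$$
Then $a_i$ is $2f_i$ plus a 0/1 vector supported on the first $i-1$ coordinates.

The system consists of the equations $a_ix=0$ for $i<m$ and $a_mx=1$, in this order, followed by the variable bounds. Each equation is written as its $\le$ inequality followed by the opposite one. The real solutions of the equations are given by
$$x_1=\dots=x_{m-1}=0,\qquad x_m-x_n=\tfrac12 .$$
This is a line with direction $u=e_m+e_n$.

We have $a_i=2c_i-\sum_{j<i}c_j$, and the rows $c_1,\dots,c_m,e_n$ form a unimodular matrix. So the Hermite normal form of the rows $a_1,\dots,a_m$ has 2 on the diagonal and $-1$ everywhere below it. These rows are tight at every vertex, and appending a row does not change this leading block [1, Lemma 5]. Hence the first $m$ rows of $H^{-1}A'$ are always $c_1,\dots,c_m$. Their values on the line are $0,\dots,0,\frac12$, so only $c_m$ gives a proof.

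The first coordinate of $\sigma_i$ is at least $(3/2)^{i-1}$. Thus $\|c_m\|_\infty\ge\frac12(3/2)^{n-3}>\alpha$, and this proof is always rejected. The remaining row $c$ of $H^{-1}A'$ is independent of $c_1,\dots,c_m$, so $cu\ne0$. The only variables that can be fractional are $x_m$ and $x_n$, so variable splits also have $cu\ne0$.

The system has $2M$ real solutions with $x_n\in\{-M,\dots,M-1\}$, and consecutive ones differ by $u$. A split with $cu\ne0$ removes at most one of them. ∎

**Example 1** For $n=12$, the first coordinates of $c_1,\dots,c_{11}$ are $1,1,1,2,3,4,6,9,14,21,31$. The last exceeds $n\Delta=24$, which contradicts Lemma 6 of [1]. The arguments in [1] for soundness and for termination on bounded polyhedra do not use that lemma.

## 6 Related Work

Lenstra's algorithm [9] yields branching refutations of size $n^{O(n)}$. Cook, Coullard and Turán [10] obtained the same length with Chvátal–Gomory cuts alone, so the lower bound of Theorem 1 is caused entirely by the limit on coefficients.

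The closest work on coefficient size is that of Dadush and Tiwari [11]. They convert any branching refutation of a body in an $\ell_1$-ball of radius $r$ into one with coefficients $(nr)^{O(n^2)}$, increasing its size by a factor $O(n)$. Theorem 3 does not preserve the size of a given refutation. It reaches the general size bound $n^{O(n)}$ with coefficients that are independent of the radius and of optimal order.

Dadush and Tiwari also convert refutations that enumerate slices, such as those of Theorem 3, into cutting plane proofs of at most twice the length. Theorem 1 shows that any such conversion must sometimes enlarge coefficients by a factor $\Omega(\sqrt n/\log^5n)$. Fleming et al. [12] give a quasipolynomial simulation of small-coefficient branching by cutting planes for Boolean formulas.

Large normals also appear in work on the facets of integer hulls [13] and on Chvátal rank [14]. There the target inequality itself has large coefficients, whereas a refutation is free to choose all of its normals. Basu et al. [15] prove lower bounds for splits of limited support. Bromberger [16] obtains termination on unbounded systems by transforming them into bounded ones. We know of no earlier lower bound on either of our thresholds beyond the order $\Delta$ given by the example in Section 1.

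Several ingredients of our proofs are borrowed. Exhibiting points that survive all cuts is a standard method [17]. The Hadamard matrix is the classical tight example for Spencer's theorem [5]. Lemma 3 is the usual averaging argument for lattices built from random codes [18]. Closing a subspace under short vectors of the quotient is in the spirit of the canonical filtration of a lattice [19]. Finally, a rational polytope on which *all* integer vectors have integer maxima has integer vertices [2]. Lemma 7 limits how far that theorem can be restricted to short vectors.

## Conclusion

We have shown that, for large $n$ and $\Delta\ge n$, the threshold $n\Delta$ of Cuts-from-Proofs cannot be lowered by a factor $\log^5n$ for any method based on Chvátal–Gomory cuts and variable branching, if refutation size is to be independent of the variable bounds. For two-sided branching the right threshold is $\Theta(\sqrt n\,\Delta)$. Theorem 1 is asymptotic, and Theorem 3 bounds the size of a refutation rather than the time needed to find it. We leave open whether some rule for choosing cuts succeeds with $\alpha=O(n\Delta)$. By Theorem 4, the Hermite normal form in input order is not such a rule.
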